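# The boundary error of gradient-trained wide networks and its effect on the Dirichlet–Neumann learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for elliptic subproblems are observed to be least accurate on the boundary, which is where non-overlapping domain decomposition methods read their data. We determine this error for infinitely wide networks trained by gradient flow in the kernel regime. The domain and data are smooth, and the kernel is a positive elliptic pseudodifferential operator with even symbol and sufficiently negative order. Powers of ReLU and tanh features with heavy-tailed slopes give such kernels. For the regression, deep Ritz and physics-informed losses alike, the loss density on the boundary at training time $t$ is $(a^2+o(1))/(\pi t)$. Here $a^2$ is the shape derivative of the squared kernel norm of the solution, and it is generically nonzero. The interior error is $o(1/t)$. Consequently the pointwise flux of a deep Ritz solver generically has error of exact order $t^{-1/2}$, while its variational flux has error $o(1/t)$. For fixed penalties and a fixed extension operator, the same two orders govern the limit of the Dirichlet–Neumann iteration with trained deep Ritz solvers.

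## 1. Introduction

An elliptic interface problem comes with a natural decomposition of its domain. The Dirichlet–Neumann algorithm solves it by passing a trace across the interface in one direction and a flux in the other. Since the algorithm is defined at the continuous level, its subproblems can be handed to mesh-free solvers such as the deep Ritz method [4] or physics-informed neural networks (PINNs) [12]. This was done in [10].

Sun, Xu and Yi [15] identified a difficulty with this plan. A trained network may be accurate inside its subdomain while its error concentrates at the boundary, so that the flux it passes on is unreliable. Their Dirichlet–Neumann learning algorithm therefore transmits the flux through a volume integral. Their theorems estimate the effect of the boundary penalty on exact minimizers. The concentration of the error, and the advantage of the volume integral, are supported by experiments and a heuristic remark.

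This paper proves both phenomena, with sharp asymptotics for the first, for gradient flow in the kernel regime. We assume smooth domains, smooth data and a kernel of finite smoothness (Assumption K below). Let $e_t$ be the difference between the minimizer $u$ of the loss and the network at time $t$. The results are as follows.

1. **A boundary law** (Theorem 3.1). The quantity that the loss penalizes in the volume equals $(a+o(1))/\sqrt{\pi t}$ on the boundary. The exponent does not depend on the dimension, the order of the kernel or the choice among the three losses. The function $a^2$ is the rate at which the squared kernel norm of $u$ grows when the boundary is pushed outward. It depends on the loss only through $u$.
2. **Accuracy of the flux** (Theorem 3.2). For the deep Ritz loss, the pointwise flux has error of exact order $t^{-1/2}$ unless $a\equiv0$. The variational flux, the trace and the interior values have error $o(1/t)$. For the PINN loss the slow term appears in the residual, and even the pointwise flux has error $o(1/t)$.
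3. **The outer iteration** (Theorem 3.3). With deep Ritz solvers on both sides, pointwise exchange creates a spurious interface source of size $t^{-1/2}$, which persists at the fixed point. Variational exchange through a fixed extension removes it.

Training away from the kernel regime and infinitely smooth kernels are not covered. In particular, the deep tanh networks in the experiments of [15] lie outside our hypotheses.

Section 2 fixes the setting and reviews earlier work. Section 3 contains the main theorems. Section 4 treats an explicit example, nonsmooth interfaces and finite width. Section 5 concludes, and two appendices supply the technical proofs.

## 2. Preliminaries

### 2.1. Elliptic Interface Problem and Local Loss Functions

Let $\Omega_1$ and $\Omega$ be bounded $C^\infty$ domains in $\mathbb R^d$, $d\ge2$, with $\overline{\Omega}_1\subset\Omega$. Put $\Omega_2=\Omega\setminus\overline\Omega_1$ and $\Gamma=\partial\Omega_1$. Following [15], we consider
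$$
\begin{aligned}
-c_i\Delta u_i+u_i&=f&&\text{in }\Omega_i,\\
u_2&=0&&\text{on }\partial\Omega,\\
u_1=u_2,\quad -c_1\partial_{n_1}u_1-c_2\partial_{n_2}u_2&=q&&\text{on }\Gamma.
\end{aligned}\tag{2.1}
$$
The constants $c_i$ are positive, $f$ is smooth on each $\overline\Omega_i$, and $q$ is smooth.

Let $D$ denote either subdomain, with coefficient $c$ and outer normal $n$. Write
$$L=-c\Delta+1,\qquad b(v,w)=\int_D (c\nabla v\cdot\nabla w+vw).$$
Up to an additive constant, each loss we study has the form $\frac12A(u-v)$, where $u\in C^\infty(\overline D)$ is its minimizer and $A$ is one of these quadratic forms.

| Loss | Order $m$ | $A(e)$ | Boundary quantity $r(e)$ |
|---|---|---|---|
| regression | 0 | $\int_De^2$ | $e$ on $\partial D$ |
| deep Ritz | 1 | $b(e,e)+\int_{\partial D}\beta e^2$ | $\sqrt c\,\partial_ne$ on $\partial D$ |
| PINN | 2 | $\int_D(Le)^2+\int_{\partial D}\beta e^2$ | $Le$ on $\partial D$ |

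The penalty $\beta$ is constant on each component of $\partial D$. It is nonnegative for $m=1$ and positive for $m=2$. We write $A(\cdot,\cdot)$ for the bilinear form and $\|\cdot\|_A$ for the norm.

For $m=1$ the minimizer $u$ solves a Robin problem. Its distance from the Dirichlet solution is estimated in [15] and is not part of the error studied here.

### 2.2. Gradient Training of Wide Networks

Let $F_1,\dots,F_M$ be independent copies of a random neuron $F$, and let $v=M^{-1/2}\sum_i\theta_iF_i$. Gradient flow for $\theta$, started at zero and with exact integrals, gives
$$\partial_tv(x)=\frac1M\sum_iF_i(x)\,A(u-v,F_i).\tag{2.2}$$
At infinite width the average becomes an expectation, and the flow depends only on the kernel $K(x,y)=\mathbb E\,F(x)F(y)$. A neural tangent kernel [7] leads to an equation of the same form.

**Assumption K.** Near $\overline\Omega$, the real symmetric positive semidefinite kernel $K$ defines a classical pseudodifferential operator of order $-2s$, where $s>m+\frac12$. The homogeneous terms of its symbol satisfy
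$$\varkappa_0>0,\qquad \varkappa_j(x,-\xi)=(-1)^j\varkappa_j(x,\xi).$$
Moreover $\langle K\mu,\mu\rangle>0$ for every nonzero real $\mu\in H^{-s}(\mathbb R^d)$ supported in $\overline\Omega$.

The following kernels qualify whenever the stated $s$ exceeds $m+\frac12$; see Appendix B. The direction $\omega$ is uniform on the sphere, and the offset $z$ is uniform on $[-z_0,z_0]$, where $\overline\Omega\subset\{|x|<z_0\}$.

- For $F=(\omega\cdot x-z)_+^\ell$ with an integer $\ell\ge1$, one has $s=\ell+\frac{d+1}2$. The corresponding two-layer tangent kernel has $s=\ell+\frac{d-1}2$.
- For $F=\tanh(w(\omega\cdot x-z))$, where $w$ has density $\alpha w^{-1-\alpha}$ on $[1,\infty)$, one has $s=\frac{d+1+\alpha}2$.
- The Matérn kernel $(1-\Delta)^{-s}$ qualifies. For $s>d/2$ it arises from random Fourier features.

By Gårding's inequality and compactness, $\langle K\mu,\mu\rangle$ is equivalent to $\|\mu\|_{H^{-s}}^2$ for $\mu$ supported in $\overline D$. These distributions form the dual of $H^s(D)$, and $K_D\mu=(K\mu)|_D$ maps them isomorphically onto $H^s(D)$. The kernel space $\mathcal H=\mathcal H(D)$ is $H^s(D)$ with inner product $\langle\varphi,\psi\rangle_{\mathcal H}=\langle K_D^{-1}\varphi,\psi\rangle$.

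Define a bounded, positive, injective operator $S$ on $\mathcal H$ by $\langle S\varphi,\psi\rangle_{\mathcal H}=A(\varphi,\psi)$. At infinite width, the error and the network are
$$e_t=e^{-tS}u,\qquad v_t=u-e_t .$$

We also use
$$E_\lambda=\lambda(\lambda+S)^{-1}u,\qquad \lambda\in\Sigma=\{\lambda\neq0:|\arg\lambda|<5\pi/6\}.$$
For $\lambda>0$ this is the error of training with weight decay $\lambda$. Put $\nu=K_D^{-1}u$ and $\mu_\lambda=K_D^{-1}(u-E_\lambda)$. With all forms extended bilinearly to complex functions,
$$\langle E_\lambda,\varphi\rangle_{\mathcal H}+\lambda^{-1}A(E_\lambda,\varphi)=\langle\nu,\varphi\rangle,
\qquad A(E_\lambda,\varphi)=\lambda\langle\mu_\lambda,\varphi\rangle .\tag{2.3}$$
Let $\mathcal C$ consist of the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1$, joined by the unit arc through $1$ and oriented upward. Then
$$e_t=\frac1{2\pi i}\int_{\mathcal C}e^\zeta E_{\zeta/t}\,\frac{d\zeta}\zeta .\tag{2.4}$$

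Throughout, $\sigma=s-m$ and $\gamma=1/(2\sigma)$. Constants may depend on $D$, $K$, $c$, $\beta$ and $u$, but not on $t$ or $\lambda$. Vector fields are smooth and compactly supported where $K$ is defined. We identify a field $X$ with the operator $X\cdot\nabla$, whose transpose is $X'=-X-\operatorname{div}X$.

### 2.3. Related Work

For interface problems, Hu and Wu [6] bound the $L^2$ error of randomized networks obtained by constrained least squares. Landajuela [9] proves that a Robin–Neumann coupling with a PINN contracts to an error floor, expressed through a given perturbation of the Steklov–Poincaré operator. Here we derive the flux error from the training dynamics.

Tangent kernels were used in [18] to compare the speeds at which the terms of a PINN loss decrease. Rates for gradient descent on Ritz and PINN losses were obtained in [11], assuming that the kernel and the differential operator can be diagonalized together. Those works do not identify the error on the boundary.

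The closest results known to us come from approximation theory. Rice and Rosenblatt [13] and Utreras [17] showed that endpoint effects can dominate the bias of one-dimensional smoothing splines and Tikhonov regularization. Johnson [8] proved that, on domains with boundary, surface spline interpolation gains half an order over the basic estimate. Our estimate (3.3) is an analogue of that gain. We are not aware of an earlier formula for the boundary error of gradient flow on general domains, even for regression.

The proof borrows three ideas. The first is Grubb's boundary regularity theorem [5], stated in Appendix A. The second is the use of Pohozaev identities and shape derivatives for nonlocal operators [14, 3]. The third is the duality argument behind flux extraction in finite elements [1].

## 3. Method

We first analyze a single trained subproblem, and then the outer iteration.

### 3.1. Error Estimates

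**Theorem 3.1.** *Let $m\in\{0,1,2\}$, let Assumption K hold, and let $u\in C^\infty(\overline D)$. There is a function $a\in C^\infty(\partial D)$ such that*
$$\lim_{t\to\infty}\sqrt{\pi t}\;r(e_t)=\lim_{\lambda\downarrow0}\lambda^{-1/2}\,r(E_\lambda)=a\qquad\text{in }C^\infty(\partial D).\tag{3.1}$$
*For every vector field $X$ with flow $\Phi_\tau$, and any smooth extension of $u$,*
$$\int_{\partial D}(X\cdot n)\,a^2=\frac{d}{d\tau}\Big|_{\tau=0}\|u\|^2_{\mathcal H(\Phi_\tau D)} .\tag{3.2}$$
*Thus $|a|$ depends only on $u$, $D$ and $K$. The functions $u$ for which $a$ vanishes on a given nonempty open part of $\partial D$ form a proper closed subspace of $C^\infty(\overline D)$.*

*Proof. Step 1)* Put $h=|\lambda|^\gamma$. Appendix A proves the following bounds for $\lambda\in\Sigma$, $j\ge0$, fields $Y$ tangent to $\partial D$, and $D'\Subset D$:
$$\|E_\lambda\|_{H^s(D)}^2+|\lambda|^{-1}\|E_\lambda\|_A^2\le Ch,\tag{3.3}$$
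$$\|r(E_\lambda)\|_{H^j(\partial D)}\le C|\lambda|^{1/2},\qquad
\|E_\lambda\|_{H^j(\partial D)}\le C(|\lambda|h)^{1/2}\ \text{ if }m\ge1,\tag{3.4}$$
$$\|Y^jE_\lambda\|_{H^s(D)}\le Ch^{1/2},\qquad \|E_\lambda\|_{H^j(D')}\le C(1+|\lambda|).\tag{3.5}$$
By (2.4), the same bounds hold for $e_t$, $t\ge1$, with $|\lambda|$ replaced by $1/t$.

*Step 2)* We compute the right side of (3.2) and relate it to $E_\lambda$. Let $K^\tau$ have kernel $K(\Phi_\tau x,\Phi_\tau y)$. Its derivative at $\tau=0$ is
$$K_X=XK+KX'=[X,K]-K\operatorname{div}X,$$
which again has order $-2s$. Iterating shows that $K^\tau_D$ is smooth in $\tau$ in operator norm. Since
$$\|u\|^2_{\mathcal H(\Phi_\tau D)}=\langle (K^\tau_D)^{-1}(u\circ\Phi_\tau),u\circ\Phi_\tau\rangle,$$
the right side of (3.2) equals
$$Q_X(u)=2\langle\nu,Xu\rangle-\langle K_X\nu,\nu\rangle .\tag{3.6}$$

Let $\lambda>0$. By (2.3), $\mu_\lambda\in H^{-m}$. Hence $E_\lambda=u-K_D\mu_\lambda$ lies in $H^{2s-m}(D)\subset H^{m+1}(D)$. By density we may test the second identity in (2.3) with $XE_\lambda\in H^m(D)$. The symmetry of $K$ gives
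$$\frac2\lambda A(E_\lambda,XE_\lambda)=2\langle\mu_\lambda,Xu\rangle-\langle K_X\mu_\lambda,\mu_\lambda\rangle .$$
The extra derivative has cancelled, so the right side is continuous in $\mu_\lambda\in H^{-s}$. As $S$ is injective, $E_\lambda\to0$ in $\mathcal H$ and $\mu_\lambda\to\nu$ in $H^{-s}$. Therefore
$$\lim_{\lambda\downarrow0}\frac2\lambda A(E_\lambda,XE_\lambda)=Q_X(u).\tag{3.7}$$

*Step 3)* We evaluate the left side of (3.7) by the divergence theorem, writing $E=E_\lambda$. For $m=0$,
$$2A(E,XE)=\int_{\partial D}(X\cdot n)E^2+O(\|E\|_{L^2(D)}^2).$$
For $m=1$,
$$2A(E,XE)=\int_{\partial D}(X\cdot n)\,c|\nabla E|^2+O\big(\|E\|_{H^1(D)}^2+\|E\|_{L^2(\partial D)}\|\nabla E\|_{L^2(\partial D)}\big).\tag{3.8}$$
By (3.4), the tangential part of $\nabla E$ contributes $O(\lambda h)$ to this boundary integral. For $m=2$, the commutator $[L,X]$ has order two, so
$$2A(E,XE)=\int_{\partial D}(X\cdot n)(LE)^2+O(\|E\|_{H^2(D)}^2).$$
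Here elliptic regularity, (3.3) and (3.4) give
$$\|E\|_{H^2(D)}\le C\big(\|LE\|_{L^2(D)}+\|E\|_{H^{3/2}(\partial D)}\big)\le C(\lambda h)^{1/2}.$$
In all three cases the remainders are $o(\lambda)$, and so
$$\lambda^{-1}\int_{\partial D}(X\cdot n)\,r(E_\lambda)^2\longrightarrow Q_X(u).\tag{3.9}$$

Every smooth function on $\partial D$ is of the form $X\cdot n$. Thus $\lambda^{-1}r(E_\lambda)^2$ converges as a distribution. It is bounded in $C^\infty(\partial D)$ by (3.4), so it converges uniformly.

At each point of $\partial D$, the real number $\lambda^{-1/2}r(E_\lambda)$ depends continuously on $\lambda$, and its square converges. It therefore converges too, and we call the limit $a$. By (3.4) the convergence holds in $C^\infty(\partial D)$, and (3.9) becomes (3.2).

*Step 4)* Fix $x\in\partial D$. The functions $\zeta\mapsto\sqrt t\,r(E_{\zeta/t})(x)$ are holomorphic in $\Sigma$ and bounded by $C|\zeta|^{1/2}$. By Step 3 they converge to $a(x)\zeta^{1/2}$ on the positive axis. By Vitali's theorem they do so throughout $\Sigma$. Dominated convergence in (2.4) and Hankel's formula give
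$$\sqrt t\,r(e_t)(x)\longrightarrow\frac{a(x)}{2\pi i}\int_{\mathcal C}e^\zeta\zeta^{-1/2}\,d\zeta=\frac{a(x)}{\sqrt\pi}.$$
The bounds of Step 1 upgrade this to convergence in $C^\infty(\partial D)$.

*Step 5)* The function $a$ is linear in $u$, and $Q_X$ is continuous on $H^{s+1}(D)$. So the set in the last assertion is a closed subspace.

To show that it is proper, choose $X$ so that $X\cdot n$ is nonnegative, nonzero and supported in the given part of $\partial D$. Suppose that $Q_X(u)=0$ for all smooth $u$. Since $\langle\nu,Xu\rangle=\langle u,Xu\rangle_{\mathcal H}$, formula (3.6) gives
$$|\langle u,Xu\rangle_{\mathcal H}|\le C\|u\|_{\mathcal H}^2,$$
with $C$ independent of $u$. For $\tau\ge0$ we have $\Phi_{-\tau}\overline D\subset\overline D$, and $u_\tau=u\circ\Phi_{-\tau}$ satisfies $\partial_\tau u_\tau=-Xu_\tau$. Gronwall's inequality yields
$$\|u_\tau\|_{\mathcal H}\ge e^{-C\tau}\|u\|_{\mathcal H}.$$
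For small $\tau>0$, the set $\Phi_{-\tau}\overline D$ has smaller volume than $D$. A nonzero smooth $u$ supported in $D\setminus\Phi_{-\tau}\overline D$ has $u_\tau=0$. This is a contradiction. $\square$

We next compare three ways of reading the flux $p=c\,\partial_nu$ from the trained network. Let $R$ extend a function from $\partial D$ constantly along normals and multiply it by a fixed smooth cutoff, supported in a collar and equal to one near $\partial D$. With $f=Lu$, the *pointwise* and *compensated* fluxes are
$$p_t^{\rm pt}=c\,\partial_nv_t,\qquad
\int_{\partial D}p_t^{\rm comp}\psi=b(v_t,R\psi)-\int_Df\,R\psi .$$
The second is the variational flux of [15], taken with a fixed extension.

For a deep Ritz problem with Dirichlet datum $g$, the Robin condition reads $p=\beta(g-u)$. This suggests the *penalty* flux $p_t^{\rm pen}=\beta(g-v_t)$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold as $t\to\infty$, for every $\gamma'\in(0,\gamma)$.*

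*(i) We have $A(e_t)\le Ct^{-1-\gamma}$. If $a\not\equiv0$, the layer $\{\operatorname{dist}(x,\partial D)<t^{-\gamma}\}$ contributes at least $C^{-1}t^{-1-\gamma}$ to the volume integral in $A(e_t)$.*

*(ii) On compact subsets of $D$, the error $e_t$ and each of its derivatives are $O(t^{-1-\gamma'})$.*

*(iii) For $m=1,2$, both $e_t|_{\partial D}$ and $p-p_t^{\rm comp}$ are $O(t^{-1-\gamma'})$ in $C^\infty(\partial D)$. The same holds for $p-p_t^{\rm pen}$ when $m=1$, and for $p-p_t^{\rm pt}$ when $m=2$.*

*(iv) For $m=1$,*
$$p-p_t^{\rm pt}=\sqrt{\frac c{\pi t}}\,\big(a+o(1)\big)\qquad\text{in }C^\infty(\partial D).$$

*Proof. Step 1)* Part (iv) restates (3.1), and the upper bound in (i) follows from (3.3).

For the lower bound, let $D_\delta$ be the boundary layer of width $\delta\le1$. Scaling the one-dimensional trace inequality along normals gives, since $\sigma>\frac12$,
$$\|w\|_{L^2(\partial D)}\le C\delta^{-1/2}\|w\|_{L^2(D_\delta)}+C\delta^{\sigma-1/2}\|w\|_{H^\sigma(D)} .\tag{3.10}$$
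Take $w=e_t$, $\nabla e_t$ or $Le_t$ according to $m$, and take $\delta=\epsilon t^{-\gamma}$. The last term is at most $C\epsilon^{\sigma-1/2}t^{-1/2}$. If $a\not\equiv0$, the left side is at least $C^{-1}t^{-1/2}$ for large $t$. Fixing a small $\epsilon$ proves (i).

*Step 2)* For smooth $w$, apply the upper bound in (i) to both $u$ and $w$:
$$A(e_t,w)=A(e^{-tS/2}u,\,e^{-tS/2}w)=O(t^{-1-\gamma}).\tag{3.11}$$
Consider a functional
$$e\longmapsto\int_De\psi+\int_{\partial D}e\psi_0+\int_{\partial D}c\,\partial_ne\,\psi_1$$
with smooth coefficients. It equals $A(e,w)$ for a smooth $w$ in each of the following cases.

- If $m=0$ and $\psi_0=\psi_1=0$, take $w=\psi$.
- If $m=1$ and $\psi_1=0$, solve $Lw=\psi$ with $c\,\partial_nw+\beta w=\psi_0$.
- If $m=2$, solve $L\tilde w=\psi$ with $\tilde w=-\psi_1$ on $\partial D$. Then solve $Lw=\tilde w$ with $\beta w=\psi_0-c\,\partial_n\tilde w$ on $\partial D$.

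Green's formula also gives
$$\int_{\partial D}(p-p_t^{\rm comp})\psi=b(e_t,R\psi)=\int_De_t\,LR\psi,\tag{3.12}$$
and by definition $p-p_t^{\rm pen}=-\beta e_t$.

Thus each quantity in (ii) and (iii) is $O(t^{-1-\gamma})$ when tested against a smooth function. By the uniform boundedness principle, it is $O(t^{-1-\gamma})$ in a fixed Sobolev space of negative order, after multiplication by a cutoff in case (ii).

*Step 3)* Each of these quantities is also bounded in every Sobolev space of positive order. In the interior this is the second bound in (3.5). For the traces of $e_t$ and $\partial_ne_t$ it follows from the first bound in (3.5), since $s>\frac32$ when $m\ge1$.

By (3.12), $p-p_t^{\rm comp}$ is a sum of tangential derivatives of weighted integrals of $e_t$ along normals. The first bound in (3.5) therefore applies to it as well. Interpolating between the negative norm of Step 2 and a sufficiently high positive norm proves (ii) and (iii). $\square$

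### 3.2. Dirichlet–Neumann Learning Algorithm

We now train both subproblems of (2.1) with the deep Ritz loss. Fix penalties $\beta_D,\beta_N>0$, a relaxation parameter $\rho$ and a training time $t$. Let $b_i$ be the form $b$ on $\Omega_i$. Given $g^{[0]}$ on $\Gamma$, repeat the following for $k\ge0$.

1. On $\Omega_1$, train from zero for time $t$ with the loss
$$\tfrac12b_1(v,v)-(f,v)_{\Omega_1}+\tfrac{\beta_D}2\|v-g^{[k]}\|^2_{L^2(\Gamma)} .$$
2. Compute the pointwise, compensated or penalty flux $p^{[k]}$ of the result.
3. On $\Omega_2$, train from zero for time $t$ with the loss
$$\tfrac12b_2(v,v)-(f,v)_{\Omega_2}+(q+p^{[k]},v)_\Gamma+\tfrac{\beta_N}2\|v\|^2_{L^2(\partial\Omega)} .$$
4. With $v_2^{[k]}$ the result of step 3, set $g^{[k+1]}=(1-\rho)g^{[k]}+\rho\,v_2^{[k]}|_\Gamma$.

Consider first exact minimization, and set the data $f,q$ to zero. Steps 1 and 2 then give a linear map $g\mapsto\Lambda g$. Step 3 gives a linear map $p\mapsto-\mathcal Np$ to the trace on $\Gamma$.

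Both $\Lambda$ and $\mathcal N$ are bounded, symmetric and nonnegative on $L^2(\Gamma)$. By elliptic regularity, $\Lambda$ preserves Sobolev regularity and $\mathcal N$ gains one derivative. Moreover $\mathcal N$ is injective. Hence $\mathcal N\Lambda$ is compact, with eigenvalues in $[0,\theta]$, where $\theta$ is its spectral radius. For the given data, the exact penalized iteration therefore has a unique fixed point $g_\infty$, which is smooth.

**Theorem 3.3.** *Let Assumption K hold with $s>2$, let $0<\rho<2/(1+\theta)$, and put $\mathcal X=H^{s-3/2}(\Gamma)$. For each of the three fluxes and all sufficiently large $t$, the trained iteration converges geometrically in $\mathcal X$, from any $g^{[0]}\in\mathcal X$, to a unique fixed point $g_t$.*

*Let $a$ be the function of Theorem 3.1 for the subproblem on $\Omega_1$ with datum $g_\infty$. For the pointwise flux,*
$$\sqrt{\pi t}\,(g_t-g_\infty)\longrightarrow\sqrt{c_1}\,(I+\mathcal N\Lambda)^{-1}\mathcal Na\qquad\text{in }\mathcal X,\tag{3.13}$$
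*and this limit vanishes only if $a\equiv0$. For the compensated and penalty fluxes,*
$$\|g_t-g_\infty\|_{\mathcal X}=O(t^{-1-\gamma'})\qquad\text{for every }\gamma'<\frac1{2s-2}.$$

*Proof. Step 1)* The operator $S$ extends to a bounded positive operator on $(H^1(D),A)$, and $\|\varphi\|_{\mathcal H}=\|S^{-1/2}\varphi\|_A$. Interpolation and the spectral theorem give
$$\|e^{-tS}\varphi\|_{H^{s_1}(D)}\le Ct^{-\gamma(s_2-s_1)}\|\varphi\|_{H^{s_2}(D)},\qquad1\le s_1\le s_2\le s.\tag{3.14}$$
Let $\Lambda_t$ and $\mathcal N_t$ be the trained versions of $\Lambda$ and $\mathcal N$. Fix $0<\epsilon<\min(\frac12,s-2)$ and put $\mathcal X_0=H^{s-2-\epsilon}(\Gamma)$.

A datum in $\mathcal X$ gives a Robin solution in $H^s(\Omega_1)$. Each of the three flux errors is bounded in $\mathcal X_0$ by $C\|e_t\|_{H^{s-\epsilon}(\Omega_1)}$. For the compensated flux this follows from (3.12), and for the others from the trace theorem. By (3.14), $\Lambda_t\to\Lambda$ in norm from $\mathcal X$ to $\mathcal X_0$.

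A flux in $\mathcal X_0$ gives a solution in $H^{s-1/2-\epsilon}(\Omega_2)$, while a trace in $\mathcal X$ needs only $H^{s-1}(\Omega_2)$. By (3.14) again, $\mathcal N_t\to\mathcal N$ in norm from $\mathcal X_0$ to $\mathcal X$.

The iteration operator $I-\rho(I+\mathcal N_t\Lambda_t)$ thus converges in norm to an operator of spectral radius less than one. This proves the first assertion.

*Step 2)* Perform one trained step starting from $g_\infty$. Let $p$ and $p_t$ be the exact and trained fluxes. Subtracting the two fixed-point equations gives
$$(I+\mathcal N_t\Lambda_t)(g_t-g_\infty)=\mathcal N_t(p-p_t)-e_t^{(2)}|_\Gamma,$$
where $e^{(2)}_t$ is the training error on $\Omega_2$ for the exact flux $p$.

The data of both subproblems here are smooth and independent of $t$. Theorem 3.2(iii) shows that the last term is $O(t^{-1-\gamma'})$. Parts (iii) and (iv) describe $p-p_t$. Since $(I+\mathcal N_t\Lambda_t)^{-1}$ converges in norm, the remaining assertions follow. $\square$

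**Remark 3.4.** To leading order, (3.13) is the effect of replacing the flux jump $q$ by $q-\sqrt{c_1/(\pi t)}\,a$. If $\Omega_2$ is connected and $\beta_N\ge c_2$, the trace and Friedrichs inequalities give $\|\mathcal N\|_{L^2\to L^2}\le C/c_2$. The spurious source is then damped by a large coefficient on the Neumann side, in agreement with [15, Remark 3.3].

**Remark 3.5.** The penalty flux attains the same error bound as the compensated flux, and it needs neither derivatives nor an extension. For the PINN loss, Theorem 3.2(iii) shows that the pointwise flux already satisfies that bound. The divergence of a PINN-based pointwise coupling reported in [15] is therefore not explained by the mechanism found here.

## 4. Examples

The results in this section are analytical. No numerical experiments are reported.

### 4.1. Spherical Interface in Three Dimensions

Let $D$ be the ball of radius $R_0$ in $\mathbb R^3$. Let $K=(1-\Delta)^{-s}$ with an integer $s\ge2$, and let $u$ be radial. By symmetry, $a^2$ is constant and the extension of $u$ with least norm is radial.

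Write $y=|x|$ and $w=yu$. The squared norm of a radial extension is
$$4\pi\int_0^\infty\sum_{j=0}^s\binom sj(w^{(j)})^2\,dy .$$
The integrand differs from $((1+\partial_y)^sw)^2$ by the derivative of a quadratic form in $w,\dots,w^{(s-1)}$. The best extension therefore solves $(1+\partial_y)^sw=0$ for $y>R_0$, and
$$\|u\|_{\mathcal H(D)}^2=\text{const}+4\pi\int_0^{R_0}\big((1+\partial_y)^sw\big)^2\,dy ,$$
where the constant does not depend on $R_0$. Formula (3.2) now gives
$$|a|=\frac1{R_0}\,\big|(1+\partial_y)^s(yu)(R_0)\big| .$$

Take the deep Ritz loss with $f=1$ and $g=1$. Then $u=1$ for every penalty, and the true flux is zero. Nevertheless
$$|p_t^{\rm pt}|\sim\Big(1+\frac s{R_0}\Big)\sqrt{\frac c{\pi t}},$$
while the compensated and penalty fluxes are $o(1/t)$.

### 4.2. Zigzag Interface and Checkerboard Cells

On Lipschitz domains we obtain a lower bound along a sequence of times, provided the minimizer is smooth.

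**Proposition 4.1.** *Let $D\subset\Omega$ be a Lipschitz domain, let $m=1$, let Assumption K hold, and let $u\in C^\infty(\overline D)$. Choose a field $X$ with $X\cdot n\ge1$ almost everywhere on $\partial D$. Then $A(e_t)=o(1/t)$, whereas*
$$\limsup_{t\to\infty}\ \pi t\int_{\partial D}(X\cdot n)\,c|\nabla e_t|^2\ \ge\ Q_X(u).$$
*The right side is positive for $u$ outside a proper closed subspace of $C^\infty(\overline D)$.*

*Proof.* Since $u\in\mathcal H$, the spectral theorem gives $A(e_t)=o(1/t)$ and $A(E_\lambda)=o(\lambda)$. Step 2 of Theorem 3.1 and formula (3.8) hold on Lipschitz domains.

Put $J(e)=\int_{\partial D}(X\cdot n)c|\nabla e|^2$. Then (3.7) and (3.8) give
$$J(E_\lambda)=\lambda Q_X(u)+o(\lambda)+o(\lambda^{1/2})J(E_\lambda)^{1/2},$$
so $J(E_\lambda)/\lambda\to Q_X(u)$. In particular $Q_X\ge0$.

Since $E_\lambda=\lambda\int_0^\infty e^{-\lambda t}e_t\,dt$, Minkowski's inequality gives
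$$J(E_\lambda)^{1/2}\le\lambda\int_0^\infty e^{-\lambda t}J(e_t)^{1/2}\,dt.$$
The lower bound follows because $J(e_t)$ is bounded and $\lambda\int_0^\infty e^{-\lambda t}(\pi t)^{-1/2}dt=\lambda^{1/2}$.

The argument of Step 5 shows that the nonnegative continuous form $Q_X$ is not identically zero. Its zero set is therefore a proper closed subspace. $\square$

### 4.3. Networks of Finite Width

**Proposition 4.2.** *In the setting of Theorem 3.1, suppose that $K=\mathbb E\,F\otimes F$ and $\mathbb E\|F\|^4_{H^{m+1}(D)}<\infty$. Let $e_t^M$ be the error of the flow (2.2). If $t\to\infty$ and $M/t^5\to\infty$, then $\sqrt{\pi t}\,r(e_t^M)\to a$ in $L^2(\partial D)$ in probability.*

*Proof.* On $H^{m+1}(D)$, let $T=\mathbb E\,F\otimes F$ and $T_M=M^{-1}\sum_iF_i\otimes F_i$. Independence gives $\mathbb E\|T_M-T\|_{\rm HS}^2\le C/M$.

Write $A(e)=\|Be\|^2$, with $B$ bounded from $H^{m+1}(D)$ into a Hilbert space. Then
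$$\partial_te^M_t=-T_MB^*Be_t^M,\qquad Be_t^M=e^{-tBT_MB^*}Bu,$$
and the same equations hold for $e_t$ with $T$. Both semigroups are contractions, so Duhamel's formula gives $\|B(e^M_t-e_t)\|\le Ct\|T_M-T\|$. Integrating the differential equations yields
$$\|e_t^M-e_t\|_{H^{m+1}(D)}\le Ct^2\|T_M-T\|\qquad(t\ge1).$$
Finally, $r$ is bounded from $H^{m+1}(D)$ to $L^2(\partial D)$. $\square$

The moment condition holds for powers $\ell\ge m+1$ of ReLU, and for the tanh features when $\alpha>4m+2$.

## 5. Conclusion

For the kernels considered here, and for smooth domains and data, gradient flow leaves a boundary error governed by one formula. Its size is $(\pi t)^{-1/2}$, and its squared amplitude is the marginal cost of representing the solution on a larger domain. The loss determines which quantity carries this error. For the deep Ritz loss it is the normal derivative, so pointwise flux exchange generically limits the accuracy of the whole Dirichlet–Neumann iteration. The variational exchange proposed in [15], used with a fixed extension, more than doubles the order.

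Three questions remain open: the corresponding law for analytic kernels, its validity when the features move substantially during training, and the full asymptotics near corners.

## Appendix A. Detailed Proof of Step 1) in Theorem 3.1

Let $\varrho$ be a smooth defining function of $D$, positive inside. Put $N=\lceil s\rceil$. Let $\mathcal E$ be the span of the distributions $P(\varrho_+^{N-s}\chi)$, where $\chi$ is smooth, $P$ is a differential operator of order at most $N$ with smooth coefficients, and $\varrho_+^0=\mathbf 1_D$. This is the space $\mathcal E_{-s}(\overline D)$ of [5].

We use the following case of Grubb's regularity theorem [5, Section 4].

> Let $D$ be bounded and smooth. Let $K$ be a classical elliptic operator of order $-2s$ whose transmission type and factorization index relative to $D$ are both $-s$. If $\nu\in H^{-s}$ is supported in $\overline D$ and $(K\nu)|_D\in C^\infty(\overline D)$, then $\nu\in\mathcal E$.

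The parity condition in Assumption K gives the required type. The positive even principal symbol gives the required index. Thus $\nu=K_D^{-1}u\in\mathcal E$.

*Step 1) A gain of half an order.* The function $\varrho_+^{N-s}\chi$ belongs to the Besov space $B^{N-s+1/2}_{2,\infty}(\mathbb R^d)$. Hence $\mathcal E\subset B^{1/2-s}_{2,\infty}(\mathbb R^d)$.

Extend $\varphi\in H^s(D)$ by an operator bounded on both $H^m$ and $H^s$, and let $\varphi_i$ be its Littlewood–Paley pieces. For $\eta\in\mathcal E$, splitting the sum at $2^i=1/h$ gives
$$|\langle\eta,\varphi\rangle|\le C\sum_{i\ge0}2^{i(s-1/2)}\|\varphi_i\|_{L^2}
\le Ch^{1/2}\big(\|\varphi\|_{H^s(D)}+|\lambda|^{-1/2}\|\varphi\|_{H^m(D)}\big).\tag{A.1}$$
Here we used $\sigma>\frac12$ and $h^\sigma=|\lambda|^{1/2}$.

If $Y$ is tangent to $\partial D$, then $Y\varrho$ is a smooth multiple of $\varrho$. Consequently $Y'\mathcal E\subset\mathcal E$.

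*Step 2) Groups adapted to the loss.* Let $\Psi_\tau$ be the flow of a tangent field $Y$. For $m=0,1$, put $V_\tau\varphi=\varphi\circ\Psi_\tau$. This group has generator $\widetilde Y=Y$.

For $m=2$, composition need not be bounded in the norm $\|\cdot\|_A$, so we modify it. Let $\mathcal G$ be the Dirichlet Green operator of $L$, and let $\mathcal P$ be its Poisson operator. Define
$$V_\tau\varphi=\mathcal G\big((L\varphi)\circ\Psi_\tau\big)+\mathcal P\big(\varphi|_{\partial D}\circ\Psi_\tau\big).$$
This is a strongly continuous group on $H^s(D)$ that preserves $C^\infty(\overline D)$. On that core its generator is $\widetilde Y=Y+\mathcal G[Y,L]$.

Let $\mathcal A$ be the algebra generated by the identity and the operators $\mathcal GP$, with $P$ a differential operator of order at most two. Its elements are bounded on $H^2(D)$ and $H^s(D)$. Since $Y$ preserves zero boundary values,
$$[Y,\mathcal GP]=\mathcal G[L,Y]\,\mathcal GP+\mathcal G[Y,P].$$
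Thus $[Y,\mathcal A]\subset\mathcal A$. By induction,
$$\widetilde Y^j=\sum_{i\le j}Y^iZ_{ij},\qquad Y^j=\sum_{i\le j}\hat Z_{ij}\widetilde Y^i,\qquad Z_{ij},\hat Z_{ij}\in\mathcal A.\tag{A.2}$$

*Step 3) Smooth dependence on $\tau$.* Put
$$\|\varphi\|_\lambda^2=\|\varphi\|_{\mathcal H}^2+|\lambda|^{-1}\|\varphi\|_A^2.$$
For $|\tau|\le1$, the maps $V_\tau$ are bounded in this norm uniformly in $\lambda$. We claim that, for smooth $\varphi,\psi$ and every $j$,
$$
\begin{aligned}
|\partial_\tau^jA(V_\tau\varphi,V_\tau\psi)|&\le C\|\varphi\|_A\|\psi\|_A,\\
|\partial_\tau^j\langle V_\tau\varphi,V_\tau\psi\rangle_{\mathcal H}|&\le C\|\varphi\|_{\mathcal H}\|\psi\|_{\mathcal H},\\
|\partial_\tau^j\langle\nu,V_\tau\varphi\rangle|&\le Ch^{1/2}\|\varphi\|_\lambda .
\end{aligned}\tag{A.3}
$$
By the group property it suffices to take $\tau=0$.

The first bound follows by changing variables in the integrals. For $m=2$, only smooth Jacobian factors appear.

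For the second bound, consider the composition group first. The form $\langle\varphi\circ\Psi_\tau,\psi\circ\Psi_\tau\rangle_{\mathcal H}$ is the inner product of the kernel $K(\Psi_{-\tau}x,\Psi_{-\tau}y)$. As in Step 2 of Theorem 3.1, every $\tau$-derivative of this kernel has order $-2s$, so the inverse form is smooth in norm. This proves the bound for $m=0,1$. For $m=2$, use $\widetilde Y-Y\in\mathcal A$ and $[Y,\mathcal A]\subset\mathcal A$. By induction, each derivative is then a finite sum of the forms just bounded, evaluated at $(Z\varphi,\hat Z\psi)$ with $Z,\hat Z\in\mathcal A$.

For $m=0,1$, the third bound is (A.1) with $\eta=(Y')^j\nu$. For $m=2$, write $\varphi=\varphi_0+\mathcal Pg$, where $\varphi_0=\mathcal GL\varphi$ and $g=\varphi|_{\partial D}$. Then
$$\langle\nu,\widetilde Y^j\varphi\rangle=\sum_{i\le j}\langle(Y')^i\nu,Z_{ij}\varphi_0\rangle+\langle\nu,\mathcal PY^jg\rangle .$$
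The sum is controlled by (A.1), because $\|\varphi_0\|_{H^2}\le C\|\varphi\|_A$ and $\|\varphi_0\|_{H^s}\le C\|\varphi\|_{\mathcal H}$.

For the last term we use standard mapping properties of the Poisson operator [16, Chapter 7, Section 12]. It is smoothing in the interior. Its derivatives of order at most $N$, restricted to surfaces parallel to $\partial D$, map $H^{-j}(\partial D)$ to $H^{-j-N}$ uniformly up to the boundary. Since the densities $\varrho_+^{N-s}\chi$ are uniformly smooth along these surfaces,
$$|\langle\nu,\mathcal PY^jg\rangle|\le C\|Y^jg\|_{H^{-j}(\partial D)}\le C\|\varphi\|_A\le Ch^{1/2}\|\varphi\|_\lambda .$$
This proves (A.3).

*Step 4) Global and boundary estimates.* By (2.3), the function $W_\tau=V_\tau E_\lambda$ solves
$$\langle V_{-\tau}W_\tau,V_{-\tau}\varphi\rangle_{\mathcal H}+\lambda^{-1}A(V_{-\tau}W_\tau,V_{-\tau}\varphi)=\langle\nu,V_{-\tau}\varphi\rangle .$$
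For $\lambda\in\Sigma$, the form on the left, evaluated at $(\varphi,\bar\varphi)$, has modulus at least $C^{-1}\|\varphi\|_\lambda^2$. By (A.3), the form and the right side are smooth in $\tau$ in norm. The Lax–Milgram lemma and differentiation of the equation show that $W_\tau$ is smooth in $\tau$, with
$$\|\partial_\tau^jW_\tau\|_\lambda\le Ch^{1/2}.\tag{A.4}$$
The case $j=0$ is (3.3). Together with (A.2), it also gives the first bound in (3.5).

Apply (3.10) with $\delta=\min(h,1)$ to $w=\varphi$, $\nabla\varphi$ or $L\varphi$, according to $m$. This gives
$$\|w\|_{L^2(\partial D)}\le C|\lambda|^{1/2}h^{-1/2}\|\varphi\|_\lambda .$$
For $m\ge1$ we also have $\|\varphi\|_{L^2(\partial D)}\le C|\lambda|^{1/2}\|\varphi\|_\lambda$.

On $\partial D$, the group $V_\tau$ acts on these traces by composition with $\Psi_\tau$, up to a smooth invertible matrix factor for the gradient. So (A.4) bounds every power of $Y$ applied to the traces. Powers of finitely many tangent fields control all Sobolev norms on $\partial D$, and (3.4) follows.

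*Step 5) Interior estimates.* The spectral theorem bounds $E_\lambda$ in $\mathcal H$, and hence $\mu_\lambda$ in $H^{-s}$, uniformly on $\Sigma$. Testing (2.3) with functions in $C_c^\infty(D)$ gives
$$L^mE_\lambda=\lambda\mu_\lambda,\qquad(\lambda+L^mK)\mu_\lambda=L^mu\qquad\text{in }D.$$
The operator $L^mK$ has order $-2\sigma<0$, so each $\mu_\lambda$ is smooth in $D$. Its principal symbol is positive. For smooth $w$ supported in a fixed compact subset of $D$, Gårding's inequality therefore gives, uniformly on $\Sigma$,
$$\|w\|_{H^{-\sigma}}^2\le C|\langle(\lambda+L^mK)w,\bar w\rangle|+C\|w\|^2_{H^{-\sigma-1/2}} .$$

Suppose that $\mu_\lambda$ is uniformly bounded in $H^k_{\rm loc}(D)$. Take $w=T\mu_\lambda$, where $T$ is a pseudodifferential operator of order $k+\sigma+\frac12$ with kernel compactly supported in $D\times D$. Then $w$ is bounded in $H^{-\sigma-1/2}$, and
$$(\lambda+L^mK)w=TL^mu+[L^mK,T]\mu_\lambda .$$
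The commutator has order $k-\sigma-\frac12$. By pseudolocality and the global $H^{-s}$ bound, the right side is bounded in $H^\sigma_{\rm loc}(D)$. Hence $w$ is bounded in $H^{-\sigma}$, and $\mu_\lambda$ is bounded in $H^{k+1/2}_{\rm loc}(D)$.

Induction from $k=-s$ bounds all local norms of $\mu_\lambda$. Interior regularity for $L^mE_\lambda=\lambda\mu_\lambda$ gives the second bound in (3.5). $\square$

## Appendix B. Verification of Assumption K

The Matérn case is immediate from its symbol. For the two ridge families,
$$K(x,y)=\mathbb E_\omega\,\kappa(\omega\cdot x,\omega\cdot y)$$
with a one-dimensional kernel $\kappa$ on $(-z_0,z_0)^2$.

Suppose that, up to a smooth kernel, $\kappa$ is a convolution kernel whose Fourier transform is a positive multiple of $|\xi|^{-2s_0}$ for large $|\xi|$. Polar coordinates then show that $K$ has symbol $C|\xi|^{-2s_0-d+1}$, up to a smoothing operator. This symbol satisfies the sign and parity conditions, with $s=s_0+\frac{d-1}2$.

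For powers of ReLU (compare [2]),
$$\int_{-z_0}^{z_0}(x-z)_+^\ell(y-z)_+^\ell\,dz=\frac{(-1)^{\ell+1}(\ell!)^2}{2(2\ell+1)!}\,|x-y|^{2\ell+1}+\text{polynomial}.$$
Thus $s_0=\ell+1$. Call the resulting kernel $K_\ell$. With outer weights of unit variance, the tangent kernel is $K_\ell+\ell^2(1+x\cdot y)K_{\ell-1}$. It has the required parity and a positive principal symbol, and it dominates $K_\ell$.

For tanh features,
$$\int_{\mathbb R}\big(\tanh(w(x-z))\tanh(w(y-z))-1\big)\,dz=-2(x-y)\coth(w(x-y)).$$
The part of the integral with $|z|>z_0$ is smooth in $x$ and $y$, with derivatives that decay exponentially in $w$ on compact subsets of $(-z_0,z_0)^2$. Away from $\xi=0$, the right side has Fourier transform
$$\frac{\pi^2}{w^2\sinh^2(\pi\xi/(2w))}.$$
Integrating this against $\alpha w^{-1-\alpha}$ over $(0,\infty)$ gives a positive multiple of $|\xi|^{-2-\alpha}$. The contribution of $w<1$ decays exponentially in $|\xi|$. Thus $s_0=1+\alpha/2$.

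It remains to check strict positivity. Suppose that $\langle K\mu,\mu\rangle=0$. By mollification, the Radon transform of $\mu$, convolved in the offset with the activation profile, vanishes for $|z|<z_0$. For powers of ReLU, differentiate $\ell+1$ times in $z$. For tanh, continue analytically to all real $z$, differentiate once, and use that the Fourier transform of $\operatorname{sech}^2$ has no real zeros. In both cases the Radon transform of $\mu$ vanishes, so $\mu=0$. $\square$

## References

1. I. Babuška and A. Miller, *The post-processing approach in the finite element method, Part 1*, Internat. J. Numer. Methods Engrg., 20 (1984), pp. 1085–1109.
2. F. Bach, *On the relationship between multivariate splines and infinitely-wide neural networks*, arXiv:2302.03459, 2023.
3. S. M. Djitte, M. M. Fall, and T. Weth, *A fractional Hadamard formula and applications*, Calc. Var. Partial Differential Equations, 60 (2021).
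4. W. E and B. Yu, *The deep Ritz method: a deep learning-based numerical algorithm for solving variational problems*, Commun. Math. Stat., 6 (2018), pp. 1–12.
5. G. Grubb, *Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators*, Adv. Math., 268 (2015), pp. 478–528.
6. J. Hu and S. Wu, *Error analysis for solving elliptic interface problems with randomized neural networks*, arXiv:2609.26534, 2026.
7. A. Jacot, F. Gabriel, and C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS, 2018.
8. M. J. Johnson, *The $L_2$-approximation order of surface spline interpolation*, Math. Comp., 70 (2001), pp. 719–737.
9. M. Landajuela, *Robin-Neumann coupling of PINN and FEM solvers: a Steklov-Poincaré view, with application to fluid-structure interaction with contact*, arXiv:2606.14181, 2026.
10. W. Li, X. Xiang, and Y. Xu, *Deep domain decomposition method: elliptic problems*, Mathematical and Scientific Machine Learning, 2020.
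11. Y. Lu, J. Blanchet, and L. Ying, *Sobolev acceleration and statistical optimality for learning elliptic equations via gradient descent*, NeurIPS, 2022.
12. M. Raissi, P. Perdikaris, and G. E. Karniadakis, *Physics-informed neural networks*, J. Comput. Phys., 378 (2019), pp. 686–707.
13. J. Rice and M. Rosenblatt, *Smoothing splines: regression, derivatives and deconvolution*, Ann. Statist., 11 (1983), pp. 141–156.
14. X. Ros-Oton and J. Serra, *The Pohozaev identity for the fractional Laplacian*, Arch. Ration. Mech. Anal., 213 (2014), pp. 587–628.
15. Q. Sun, X. Xu, and H. Yi, *Dirichlet-Neumann learning algorithm for solving elliptic interface problems*, arXiv:2301.07361, 2023.
16. M. E. Taylor, *Partial Differential Equations II*, Springer, 1996.
17. F. Utreras, *Boundary effects on convergence rates for Tikhonov regularization*, J. Approx. Theory, 54 (1988), pp. 235–249.
18. S. Wang, X. Yu, and P. Perdikaris, *When and why PINNs fail to train: a neural tangent kernel perspective*, J. Comput. Phys., 449 (2022), 110768.
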